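# Waiting versus Prefetching: Optimal Flow Level QoE in a Large, Heavily Loaded Cell

Claude

*Autonomous unpublished manuscript*

**Abstract.** A video player spends its start-up delay on prefetching. We ask whether this is the best use of the delay, and how much starvation any base station could avoid. Constant bit-rate sessions arrive as a Poisson process to a static channel that carries $c$ streams, and $c\to\infty$. A session fails if it is refused, starts later than a fixed budget, or starves. We prove three results for exponential video durations. First, when the spare capacity is at most $o(\sqrt c)$ streams, a policy with no prefetching asymptotically minimizes the failure probability among causal policies, leading constant included. It shares the channel equally among at most $c$ flows and lets the others wait. If failures are weighted by duration, even a clairvoyant scheduler is asymptotically no better. Second, when the load tends to one, equal sharing with immediate admission and any fixed prefetching budget is eventually worse than waiting with any fixed positive budget. Third, the scale $\sqrt c$ is sharp. When the spare capacity is $\beta\sqrt c$ with $\beta\to\infty$ and the load tends to one, the best causal scheduler gains a factor $\exp((1/2+o(1))\beta^2)$ over waiting.

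## I. Introduction

Streaming users in a cell compete for one channel. When too many are active, each receives less than the playback rate and the playout buffers drain. Xu, Elayoubi, Altman, El-Azouzi and Yu [1] computed the resulting starvation probability for a base station (BS) that admits up to $K$ flows and serves them equally. They identified the arrivals and departures of flows as the main cause of starvation, and quantified the protection given by prefetching.

Their analysis takes both the BS and the role of the start-up delay as given. This leaves two questions. First, how much starvation is forced by the flow dynamics, whatever the BS does? Second, if users tolerate a start-up delay, should it be spent on prefetching?

We answer both for a large, heavily loaded cell with a static channel and exponential durations. The delay is better spent waiting for admission than prefetching under equal sharing. Once it is spent in this way, scheduling brings no asymptotic gain as long as the spare capacity is small compared with the square root of the capacity.

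### A. Related Literature

The tradeoff between start-up delay and starvation for a single viewer was studied in [3]. Authors in [4] gave lower bounds for a single viewer that also cover oracle policies. At the flow level, [1] treated equal sharing, and [2] treated weighted sharing with hyper-exponential viewing times. These two works evaluate given schedulers and do not bound the best achievable performance.

Deadline scheduling has known optimality properties. Authors in [5] proved that it minimizes the probability of a stall during a segment, for a fixed set of users. Authors in [6] modeled videos as jobs with progressive deadlines, for which earliest deadline first (EDF) minimizes the lost content, and studied how to divide the loss among classes.

The closest work is that of Kruk, Lehoczky, Ramanan and Shreve [7]. Their jobs have one deadline each, independent of the job size. They proved that the EDF workload converges in heavy traffic to a doubly reflected Brownian motion, and deduced an approximation for the fraction of lost work. Our expression (3) has the form of their formula (1.1), and their scaling corresponds to a bounded number of spare streams. Here a job has a continuum of deadlines tied to its size. We bound the long-run loss itself, cover spare capacities up to $o(\sqrt c)$, and show that the formula fails well beyond $\sqrt c$. We also show that the bound is attained without looking at any playout buffer.

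Several ingredients are classical: limited processor sharing [9], queues with deterministic patience [8], the interval test for deadlines [11], the finite dam [12], and exponential changes of measure [13].

### B. Main Contributions and Organization

All theorems concern the limit $c\to\infty$ in a static channel.

1. We bound the duration-weighted failure probability of every policy from below, for any duration law with an exponential moment and spare capacity at most $O(\sqrt c)$ (Theorem 1).
2. We show that waiting followed by equal sharing attains the bound when the spare capacity is at most $o(\sqrt c)$. This holds for exponential durations with any budget, and for the general laws above with zero budget (Theorem 2).
3. For exponential durations and load tending to one, we show that waiting beats prefetching under equal sharing (Theorem 3). We also find the logarithmic gain of optimal scheduling when the spare capacity is much larger than $\sqrt c$ (Theorem 4).

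Section II describes the model. Section III proves the lower bound and the optimality of waiting. Section IV treats prefetching, and Section V treats larger spare capacities. Section VI concludes. Three lemmas are proved in the Appendix.

## II. Problem Description and Model

### A. Network Description

We use the static channel, constant bit-rate model of [1]. Content is measured in playback time, and the mean video duration is the time unit.

- **Channel:** The BS delivers content at total rate at most $c$, a positive integer. The cell is empty at time 0.
- **Requests:** Session $i$ arrives at time $a_i$. The arrivals are Poisson with rate $\lambda=\rho c$.
- **Durations:** The durations $L_i>0$ are i.i.d. and independent of the arrivals. Their law does not depend on $c$, has mean 1, and satisfies $\mathbb E e^{\alpha L}<\infty$ for some $\alpha>0$. Let $m=\mathbb E L^2/2$, so that $m=1$ in the exponential case.
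- **Start-up budget:** Users tolerate a fixed start-up delay $d\ge0$.

The load $\rho$ may depend on $c$ and may exceed one. Define
$$\varepsilon=1-\rho,\qquad \gamma=c-\lambda=c\varepsilon,\qquad \beta=\gamma/\sqrt c .$$
Thus $\gamma$ is the spare capacity in streams. We write $f\sim g$ if $f/g\to1$ as $c\to\infty$. The letter $C$ denotes constants independent of $c$, and estimates are meant for large $c$.

### B. QoE Metrics

A *policy* chooses the amount $x_i(t)\le L_i$ delivered to each session by time $t$. Nothing is delivered before $a_i$. Session $i$ *succeeds* if
$$x_i(t)\ge\min(L_i,\ t-a_i-d)\quad\text{for all }t,\tag{1}$$
and *fails* otherwise. Condition (1) is necessary for any player to start within the budget and never starve, whatever its prefetching threshold. It is sufficient for the player that starts at $a_i+d$. A refused session fails.

- **Failure probability:** $P=\limsup_{T\to\infty}(\lambda T)^{-1}\,\mathbb E\sum_{a_i\le T}\mathbf 1\{i\text{ fails}\}$.
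- **Weighted failure probability:** $\bar P$ is defined in the same way with $L_i\mathbf 1\{i\text{ fails}\}$.

A policy is *causal* if it uses only past arrivals, deliveries and completions, and independent randomization. In particular, it learns a duration only when the download ends. Let $P^*$ be the infimum of $P$ over causal policies.

Let $\bar P^*$ be the infimum of $\bar P$ over all policies, including those that know every arrival and duration in advance. The weighting prevents such a policy from gaining merely by refusing the longest videos.

### C. Two Equal-Sharing Policies

- **Processor sharing, PS($K$):** A request is admitted at once if fewer than $K$ flows are active, and is refused otherwise. Active flows share the channel equally until their downloads end. This is the BS of [1].
- **Wait, then share (WS):** At most $c$ flows are active, and they share the channel equally. Other requests wait in order of arrival and receive nothing. A request not admitted within time $d$ is refused.

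Under WS an admitted flow always receives rate at least one. It can start playing on admission with an empty buffer, and it never starves. For $d=0$, WS is PS($c$).

Define
$$\Phi(x)=\int_0^x e^{\gamma v}\,dv,\qquad \chi=\frac{\log(1/\rho)}{1-\rho},$$
with $\chi=1$ at $\rho=1$. For every duration law, the stationary probability of $n$ flows under PS($K$) is proportional to $\rho^n$, $0\le n\le K$ [10]. The blocking probability is therefore
$$B(K)=\frac1{1+c\,\Phi(\chi K/c)}.$$

**Lemma 1.** *If the durations are exponential, or if $d=0$, both failure probabilities of WS equal*
$$P_{\rm WS}(d)=\frac1{1+c\,\Phi(\chi+d)}.$$

The proof is in Appendix A. Rescaling the integration variable shows that, for fixed $x>0$ and $r\to0$,
$$\Phi(x+r)=\Phi(x)\exp\big(O(|r|(1+|\gamma|))\big).\tag{2}$$

## III. Optimal QoE with Small Spare Capacity

In this section we compare every policy with the quantity
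$$F=\frac1{\lambda\,\Phi(1+d/m)}=\frac{1-\rho}{\rho\,(e^{\gamma(1+d/m)}-1)},\tag{3}$$
where the second form requires $\rho\neq1$. The idea is that a cell can owe its users only about $c(m+d)$ units of content without being late. The main work is to show that this remains true at the rare times when content is lost.

### A. Modeling late content

Let $y_i$ be the largest $y\le L_i$ such that $x_i(t)\ge\min(y,t-a_i-d)$ for all $t$. The *late content* $u_i=L_i-y_i$ is positive exactly when session $i$ fails. Let $\ell$ be the infimum over all policies of
$$\liminf_{T\to\infty}\ (\lambda T)^{-1}\,\mathbb E\sum_{a_i\le T}u_i .$$
For $s\le t$, define the excess demand
$$X(s,t)=\sum_{s\le a_i\le t}\min(L_i,t-a_i)-c(t-s).$$

**Lemma 2.** *Under every policy, for $0\le s\le t$,*
$$\sum_{s\le a_i\le t}u_i\ \ge\ X(s,t)-cd.\tag{4}$$
*The same holds if both sums are restricted to a subfamily of sessions. Moreover $\bar P^*\ge\ell$, and $P^*\ge\ell$ for exponential durations.*

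**Proof:** By time $t+d$, session $i$ has received at least $\min(L_i,t-a_i)-u_i$. Together, the sessions arriving in $[s,t]$ have received at most $c(t+d-s)$. This gives (4). Since $u_i\le L_i\mathbf 1\{i\text{ fails}\}$, we have $\bar P^*\ge\ell$.

Now take a causal policy. Fix the arrivals, the other durations and the randomization, and let $y_i^\infty\in[0,\infty]$ be the value of $y_i$ when $L_i$ is replaced by infinity. The two runs agree until session $i$ completes, so $u_i=(L_i-y_i^\infty)^+$. For exponential $L_i$, the conditional mean of $u_i$ and the conditional failure probability both equal $e^{-y_i^\infty}$. ∎

From now on we extend the arrival process to negative times when stationarity is convenient. We apply (4) only to intervals in $[0,\infty)$.

### B. A lower bound for all policies

**Theorem 1.** *Let $c\to\infty$. If $\beta$ is bounded above, then $\liminf \ell/F>0$. If $\limsup\beta\le0$, then $\liminf\ell/F\ge1$.*

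**Proof:** Passing to subsequences, we may assume that $\gamma\to-\infty$ or that $\gamma$ is bounded below. In the first case, (4) on $[0,T]$ gives $\ell\ge(\lambda-c)/\lambda\sim F$.

In the second case $|\beta|$ is bounded, and $\beta\to0$ under the stronger hypothesis. We may assume $\gamma\ne0$. Otherwise we apply the argument to a subfamily that retains each session independently with probability $1-c^{-2}$, which changes $\lambda F$ by a factor $1+o(1)$.

*Step 1: a dam.* For integer $n$, let
$$\xi_n=\sum_{n-1<a_i\le n}L_i-c,\qquad Y_n=\sum_{a_i\le n}\big(L_i-(n-a_i)\big)^+ .$$
The $\xi_n$ are i.i.d. with mean $-\gamma$, and $\mathbb EY_n=\lambda m$. For integers $s<n$,
$$X(s,n)\ge\xi_{s+1}+\dots+\xi_n-Y_n.\tag{5}$$
Fix $M\ge1$ and put $b=\lambda m+cd+M\sqrt c$. Consider the dam
$$V_n=\min\big(b,(V_{n-1}+\xi_n)^+\big),$$
with overflow $k_n=(V_{n-1}+\xi_n-b)^+$ and underflow $w_n=(V_{n-1}+\xi_n)^-$.

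A sufficiently long run of steps with $\xi_n\le-\sqrt c$ empties the dam from any state. It therefore has a stationary version in which $V_n$ is a function of $(\xi_j)_{j\le n}$, and it reaches zero in finite mean time. We use this version and write $\bar k=\mathbb Ek_0$ and $\bar w=\mathbb Ew_0$.

Call $n$ *good* if $Y_n\le b-cd$. Let $s\ge0$ be a zero of $V$. Let $n$ be a good time with $k_n>0$ between $s$ and the next zero. There is no underflow in $(s,n]$, so
$$\xi_{s+1}+\dots+\xi_n=b+k_{s+1}+\dots+k_n.$$
By (4) and (5), the sessions arriving in $[s,n]$ have late content at least $k_{s+1}+\dots+k_n$.

Take the last such $n\le T$ in each excursion and sum over the excursions. The overflow before the first zero has finite mean by Wald's identity. Letting $T\to\infty$ gives
$$\lambda\ell\ \ge\ \mathbb E\big[k_0;\ Y_0-\mathbb EY_0\le M\sqrt c\,\big].\tag{6}$$

*Step 2: most overflow occurs at good times.* The next lemma says that weighting by overflow distorts the law of any one time slot by a bounded amount, however rare overflow is. It is proved in Appendix B.

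**Lemma 3.** *Suppose $|\beta|$ is bounded. There is a constant $C$, independent of $b$ and of $j\ge0$, such that every nonnegative function $Z$ of the sessions arriving in $(-j-1,-j]$ satisfies*
$$\mathbb E[k_0Z]\le C\,\bar k\,\|Z\|_2 .$$
*For $j=0$ we also have $\mathbb E[w_0Z]\le C\bar w\|Z\|_2$.*

Write $Y_0-\mathbb EY_0=\sum_{j\ge0}Z_j$, where $Z_j$ is the centered contribution of the slot $(-j-1,-j]$. Then
$$\|Z_j\|_2^2\le\lambda\,\mathbb E\big[((L-j)^+)^2\big]\le Cc\,e^{-\alpha j}.$$
Applying Lemma 3 to each $|Z_j|$ gives $\mathbb E[k_0|Y_0-\mathbb EY_0|]\le C\sqrt c\,\bar k$. Markov's inequality in (6) yields
$$\lambda\ell\ge(1-C/M)\,\bar k,\tag{7}$$
with $C$ independent of $M$.

*Step 3: the mean overflow.* Since $(\mathbb Ee^{\theta L}-1)/\theta=1+m\theta+O(\theta^2)$, the equation $\lambda(\mathbb Ee^{\theta L}-1)=c\theta$ has a nonzero root $\theta=\varepsilon/m+O(\varepsilon^2)$. For this root $\mathbb Ee^{\theta\xi_0}=1$. Stationarity of $\mathbb EV_n$ and of $\mathbb Ee^{\theta V_n}$ gives
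$$\bar w-\bar k=\gamma,\qquad e^{\theta b}\,\mathbb E\frac{e^{\theta k_0}-1}{\theta}=\mathbb E\frac{1-e^{-\theta w_0}}{\theta}.\tag{8}$$

Because $k_0\le|\xi_0|$, the first fraction lies between $k_0e^{-|\theta\xi_0|}$ and $k_0e^{|\theta\xi_0|}$. The quantity $|\theta|\sqrt c$ is bounded, and $\xi_0/\sqrt c$ has bounded exponential moments (Appendix B). Lemma 3 therefore gives
$$\mathbb E\big[k_0|\xi_0|e^{|\theta\xi_0|}\big]\le C\sqrt c\,\bar k.$$
We use $e^x\le1+xe^x$ for the upper bound, and Jensen's inequality with weight $k_0/\bar k$ for the lower bound. They show that the first expectation in (8) is $\bar k\,e^{O(|\theta|\sqrt c)}$. In the same way, the second is $\bar w\,e^{O(|\theta|\sqrt c)}$. Hence
$$\log(\bar w/\bar k)=\theta\big(b+O(\sqrt c)\big)=\gamma\,(1+d/m+r),\qquad r=O(M/\sqrt c).$$
Together with $\bar w-\bar k=\gamma$, this gives $\bar k=1/\Phi(1+d/m+r)$. By (2) and (7), for fixed $M>C$,
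$$\ell/F\ge(1-C/M)\exp\big(-O(M|\beta|+M/\sqrt c)\big).$$
One large value of $M$ proves the first claim. If $\beta\to0$, let $c\to\infty$ and then $M\to\infty$. ∎

### C. Optimality of waiting

**Theorem 2.** *Let $c\to\infty$ with $\limsup\beta\le0$.*

*(a) For exponential durations and any $d\ge0$, we have $P^*\sim\bar P^*\sim P_{\rm WS}(d)\sim F$.*

*(b) For any duration law of Section II and $d=0$, we have $\bar P^*\sim B(c)\sim F$.*

*If $\beta$ is only bounded above, the same quantities agree up to constant factors.*

**Proof:** WS is causal. By Lemmas 1 and 2 and Theorem 1, it suffices to compare $P_{\rm WS}(d)$ with $F$. In both cases $d/m=d$. We again pass to subsequences.

If $\gamma\to-\infty$, then $\gamma\chi=-c\log\rho\to-\infty$, and both quantities are asymptotic to $(\rho-1)/\rho$. If $\gamma$ is bounded below, then $\rho\to1$, $\chi=1+O(\varepsilon)$ and $c\Phi(\chi+d)\to\infty$. Since $\gamma\varepsilon=\beta^2$, equation (2) gives $P_{\rm WS}(d)/F=(1+o(1))e^{O(\beta^2)}$. ∎

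**Corollary 1.** *Let the durations be exponential, let $\gamma$ be bounded below, and let $\beta\to0$. For large $c$, WS with capacity $c+1$ has a smaller failure probability than every causal policy with capacity $c$ and the same arrival rate.*

**Proof:** The extra stream replaces $\gamma$ by $\gamma+1$. This divides $F$ by the mean of $e^v$ under the density proportional to $e^{\gamma v}$ on $[0,1+d]$. That mean exceeds one and increases with $\gamma$, so it stays bounded away from one. Apply Theorem 2 at both capacities. ∎

## IV. Prefetching under Equal Sharing

We now ask whether PS($K$) can obtain the same benefit from the budget by admitting more than $c$ flows and relying on prefetched content. Let $P_K(d)$ be its failure probability. By (1), this bounds from below the failure probability under every prefetching threshold.

**Theorem 3.** *Let the durations be exponential, and fix $d\ge0$ and $\delta>0$. If $c\to\infty$ and $\rho\to1$, then for all large $c$,*
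$$\inf_K P_K(d)>P_{\rm WS}(\delta).$$

**Proof:** Put $K_0=\lfloor c(1+\delta/2)\rfloor$. Since $\chi\to1$, we eventually have $\chi K_0/c<\chi+\delta$, and so $B(K_0)>P_{\rm WS}(\delta)$. We show that $P_K(d)\ge B(K_0)$ for all $K$. For $K\le K_0$, blocking alone gives this.

Let $K>K_0$ and $n_0=\lceil c(1+\delta/4)\rceil$. The stationary probability that a request finds at least $n_0$ flows increases with $K$. It is therefore at least $\omega B(K_0)$, where
$$\omega=\sum_{j=0}^{K_0-n_0}\rho^{-j}\to\infty .$$
If such a request is refused, it fails. Suppose it is admitted, and choose a constant $H>0$ with $H/(1+\delta/8)<H-d$. Give the session infinite duration for the moment. The departures of the other flows are then a thinning of a Poisson process of rate $c$.

Suppose the population falls below $c(1+\delta/8)$ within time $H$. No arrival is refused during its last descent from $n_0$. On that interval the rate-$c$ process must exceed the arrival process by at least $c\delta/8$. Since $\lambda/c\to1$, the functional law of large numbers shows that this has probability tending to zero, uniformly in $K$ and in the initial population.

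Outside this event, the session receives less than $H-d$ in time $H$. It then fails whenever its true duration exceeds $H$, an independent event of probability $e^{-H}$. Hence $P_K(d)\ge\frac12e^{-H}\omega B(K_0)\ge B(K_0)$ for large $c$. ∎

**Corollary 2.** *For exponential durations and $\gamma\to\gamma_0\in\mathbb R$, we have $\inf_KP_K(d)\sim B(c)$ for every fixed $d$, and*
$$\frac{\inf_KP_K(d)}{P^*}\to\frac{e^{\gamma_0(1+d)}-1}{e^{\gamma_0}-1}.$$
*The limit is read as $1+d$ when $\gamma_0=0$.*

**Proof:** Eventually $P_{\rm WS}(\delta)<\inf_KP_K(d)\le B(c)=P_{\rm WS}(0)$. By Lemma 1, $cP_{\rm WS}(\delta)\to1/\int_0^{1+\delta}e^{\gamma_0v}dv$. Let $\delta\downarrow0$ and use Theorem 2. ∎

**Remark:** In this regime, prefetching under the best PS($K$) gains nothing to first order. The cell size required by the proof grows exponentially in $d/\delta$. We make no claim for cells as small as those simulated in [1].

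## V. Extension to Larger Spare Capacity

In this section the durations are exponential, $\rho\to1$ and $\beta\to\infty$. We use the following causal policy.

**EDF with aborts.** Every request is admitted. The next bit of session $i$ is due at time $a_i+d+x_i(t)$, its current *deadline*. The active sessions with the earliest deadline share the channel equally. Whenever more than $c$ of them have a deadline equal to the present time, the youngest are aborted until $c$ remain. No deadline of an active session falls behind the present time, so exactly the aborted sessions fail.

**Theorem 4.** *Let the durations be exponential, and let $c\to\infty$, $\rho\to1$ and $\beta\to\infty$. Then $\ell$, $P^*$ and the failure probability $P_{\rm EDF}$ are all of the form*
$$P_{\rm WS}(d)\,\exp\big(-(\tfrac12+o(1))\beta^2\big).$$

Put $\mathcal E=\exp(-\gamma/\rho-\gamma d)$. Lemma 1 gives $P_{\rm WS}(d)\sim\varepsilon\rho^ce^{-\gamma d}$, and
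$$\gamma/\rho-c\log(1/\rho)=(\tfrac12+o(1))\beta^2.$$
Since $\ell\le P^*\le P_{\rm EDF}$, it suffices to prove
$$P_{\rm EDF}\le\varepsilon\,\mathcal E\,e^{o(\beta^2)}\qquad\text{and}\qquad \ell\ge\frac{\varepsilon\,\mathcal E}{9\beta^2}.\tag{9}$$

### A. Analysis of the excess demand

For $0<\eta<1$, the exponential formula for Poisson processes gives
$$\Lambda(\eta,u):=\log\mathbb Ee^{\eta X(0,u)}=\frac{c\eta}{1-\eta}\Big[(\eta-\varepsilon)u-\rho\,\frac{1-e^{-(1-\eta)u}}{1-\eta}\Big].\tag{10}$$
In particular, $\Lambda(\varepsilon,u)=-(\gamma/\rho)(1-e^{-\rho u})$.

The process $u\mapsto X(-u,0)$ has independent increments. Let $\hat{\mathbb P}$ be the measure defined by the martingale $\exp(\varepsilon X(-u,0)-\Lambda(\varepsilon,u))$. It multiplies the intensity of sessions with arrival time $-y$ and duration $L$ by $e^{\varepsilon\min(L,y)}$. Arrivals after time 0 are unchanged.

Put $D=\varepsilon^{-1/2}$. Let $N(t)$ count the sessions with $a_i\le t<a_i+L_i$, and let $N'(t)$ count those among them with $a_i\ge-D$. For $t\ge0$,
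$$X(-D,t)=X(-D,0)+\int_0^t(N'(v)-c)\,dv.\tag{11}$$
Under $\hat{\mathbb P}$, the variable $N'(0)$ is Poisson with mean $\lambda\int_0^De^{-\rho y}dy\le c$. The residual durations of these sessions are independent unit exponentials.

The older sessions are controlled by
$$W=\sup_{s\le-D}\Big[\sum_{s\le a_i<-D}L_i-c(-D-s)\Big],\qquad N^o=\#\{i:a_i<-D,\ a_i+L_i>0\}.$$
For $s\le-D$ and $t\ge0$, we have $X(s,t)\le W+X(-D,t)$ and $N(t)\le N^o+N'(t)$. Since $\lambda(\mathbb Ee^{\varepsilon L}-1)=c\varepsilon$, the martingale maximal inequality gives $\mathbb P(W\ge w)\le e^{-\varepsilon w}$ for every real $w$.

The Mecke formula [14] states that $\mathbb E\sum_{x\in\Pi}f(x,\Pi)=\int\mathbb Ef(x,\Pi\cup\{x\})\,\mu(dx)$ for $f\ge0$ and a Poisson process $\Pi$ of diffuse intensity $\mu$. Adding a session raises $W$ by at most its duration. Since $e^{-\rho D}=o(\varepsilon)$, we obtain
$$\mathbb E[N^o;W\ge w]\le e^{-\varepsilon w}\lambda\int_D^\infty\mathbb E[e^{\varepsilon L};L>y]\,dy=\frac c\rho e^{-\rho D}e^{-\varepsilon w}\le\gamma e^{-\varepsilon w}.$$

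The pair $(W,N^o)$ is independent of the sessions arriving from time $-D$ on. Hence, for any functionals $Z\ge0$ and $U$ of $(N'(t))_{t\ge0}$,
$$\begin{aligned}\mathbb E[Z;\ W+X(-D,0)+U\ge cd]&\le\mathcal E'\,\hat{\mathbb E}[Ze^{\varepsilon U}],\\ \mathbb E[N^o;\ W+X(-D,0)+U\ge cd]&\le\gamma\,\mathcal E'\,\hat{\mathbb E}e^{\varepsilon U},\end{aligned}\tag{12}$$
where $\mathcal E'=e^{-\gamma d+\Lambda(\varepsilon,D)}=\mathcal E\,e^{o(\beta^2)}$.

Short intervals are negligible. Let $\mathcal S$ be the event that some $[s,t]\subset[-D,1]$ has $X(s,t)\ge0$ and contains more than $c$ arrivals. The last condition is automatic when $X(s,t)>0$.

**Lemma 4.** *For every fixed $j$, $c^j\,\mathbb P(\mathcal S)^{1/2}=o(\mathcal E)$.*

The proof is in Appendix C.

### B. Upper bound for EDF

Suppose an abort occurs at time $t+d$. Let $s$ be the supremum of the earlier times at which every active session has a deadline later than $t+d$. An empty cell satisfies this condition. Throughout $(s,t+d)$, the whole channel carries content due by $t+d$. Deadlines never decrease, so this content belongs to sessions arriving in $[s,t]$. The more than $c$ sessions that trigger the abort also arrived in $[s,t]$. Thus
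$$X(s,t)\ge cd,\quad\text{and }[s,t]\text{ contains more than }c\text{ arrivals}.\tag{13}$$

Put $h=1/\beta$, and let $A$ count the aborts in a given window of length $h$. Shift time so that the window is $[d,d+h]$. Let $A'$ count those aborted sessions with $a_i+L_i>h$. The memoryless argument of Lemma 2 gives $\mathbb EA'\ge e^{-h}\mathbb EA$.

If the last abort in the window occurs at $t+d$, then $N(t)$ counts these $A'$ sessions as well as the $c$ that remain. Therefore
$$A'\le N^o+R,\qquad R=\sup_{0\le t\le h}(N'(t)-c)^+ .$$
By (11) and (13), $A>0$ implies either $\mathcal S$ or $W+X(-D,0)+hR\ge cd$. Since $\|N^o+R\|_2\le Cc$, Cauchy–Schwarz and Lemma 4 bound the contribution of $\mathcal S$ by $o(\mathcal E)$. As $\varepsilon h=1/\sqrt c$, equation (12) gives
$$\mathbb EA'\le o(\mathcal E)+\mathcal E'\,\hat{\mathbb E}\big[(\gamma+R)e^{R/\sqrt c}\big].$$

Under $\hat{\mathbb P}$, the process $N'$ is dominated by a stationary M/M/∞ process $\tilde N$ with mean $c$. The process $e^t(\tilde N(t)-c)$ is a martingale. Doob's $L^2$ inequality gives
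$$\hat{\mathbb E}e^{2R/\sqrt c}\le1+4\,\mathbb E\exp\big(2e(\tilde N(1)-c)/\sqrt c\big)\le C.$$
Thus $\mathbb EA\le C\gamma\mathcal E'$ for every window. At most $N(T)$ sessions arrive by $T$ and are aborted after $T+d$, and these do not affect the long-run fraction. Hence
$$P_{\rm EDF}\le\frac{C\gamma\mathcal E'}{\lambda h}\le C\beta\,\varepsilon\,\mathcal E',$$
which is the first bound in (9).

### C. Matching lower bound

Put $z=cd+1/\varepsilon$. Call an integer $n$ *overloaded* if $X(s,n)\ge z$ for some $s<n$. Call it *final* if, in addition, $X(s,n')<z$ for all $s\le n$ and all integers $n'\ge n+3$.

*Probability of overload.* Let $\tau=\inf\{u:X(-u,0)\ge z\}$. Under $\hat{\mathbb P}$, the jump measure of $X(-u,0)$ at $u$ has density $\lambda e^{-\rho x}$ on $[0,u)$ and an atom $\lambda e^{-\rho u}$ at $u$. The mean drift tends to $\lambda/\rho^2-c>0$ and the variance grows at most linearly, so $\tau<\infty$ almost surely under $\hat{\mathbb P}$.

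The mass of $[x,u]$ under this jump measure is $\lambda(e^{-\rho x}-\varepsilon e^{-\rho u})/\rho$. The overshoot at $\tau$ is therefore stochastically smaller than an exponential variable of rate $\rho$. Since $\Lambda(\varepsilon,\cdot)\ge-\gamma/\rho$,
$$\mathbb P(0\text{ is overloaded})=\hat{\mathbb E}\,e^{-\varepsilon X(-\tau,0)+\Lambda(\varepsilon,\tau)}\ge\frac{\rho}{\rho+\varepsilon}\,e^{-\varepsilon z-\gamma/\rho}=\frac\rho e\,\mathcal E.\tag{14}$$

*Most overloaded times are final.* Suppose that 0 is overloaded but not final, and that $\mathcal S$ does not occur. Then $W+X(-D,0)\ge z$. Also $X(s,n)\ge z$ for some $s\le0$ and $n\ge3$. Write $J_n=\int_0^n(N'(v)-c)\,dv$. We claim that
$$W+X(-D,0)+J_n\ge z.$$
For $s\le-D$, this follows from (11). For $s>-D$, we have $z\le X(s,n)\le X(s,0)+J_n\le J_n$, so $J_n>0$ and the claim again holds. Averaging the two inequalities gives $W+X(-D,0)+J_n/2\ge z$.

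Let $\eta=\varepsilon/2$. Separating the sessions present at time 0 from later arrivals, and using (10), we get
$$\begin{aligned}\log\hat{\mathbb E}e^{\eta J_n}&\le\frac{c\eta}{1-\eta}\big(1-e^{-(1-\eta)n}\big)+\Lambda(\eta,n)\\&=\frac{c\eta^2}{1-\eta}\Big[\frac{1-e^{-(1-\eta)n}}{1-\eta}-n\Big]\le-\frac{\beta^2(n-2)}4 .\end{aligned}$$
By (12) and Lemma 4, the probability that 0 is overloaded but not final is at most
$$\mathbb P(\mathcal S)+\mathcal E'\sum_{n\ge3}e^{-\beta^2(n-2)/4}=o(\mathcal E).$$
With (14), this gives $\mathbb P(0\text{ is final})\ge\mathcal E/3$ for large $c$.

*Counting late content.* For each final $n\ge0$ divisible by 3, choose an interval $[s,n]$ with $X(s,n)\ge z$. These intervals are disjoint by the definition of a final time, and all but the first lie in $[0,\infty)$. By (4), each of those carries late content at least $1/\varepsilon$ under every policy. Hence $\lambda\ell\ge\mathcal E/(9\varepsilon)$. Since $\lambda\le c$, this gives the second bound in (9) and proves Theorem 4. ∎

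## VI. Conclusions and Further Extensions

We determined how much streaming failure the flow dynamics force in a large, heavily loaded static cell with exponential durations. When the spare capacity is at most $o(\sqrt c)$, the minimum failure probability is asymptotic to (3), and equal sharing behind a waiting room attains it. Prefetching under equal sharing cannot replace the waiting room when the load tends to one. Scheduling gains an unbounded factor only when the spare capacity is large compared with $\sqrt c$, where WS already fails with probability below $e^{-\sqrt c}$.

**Further Extensions:** Three questions remain open. i) For non-exponential durations and $d>0$, we proved the lower bound but not that WS attains it. ii) When $\beta$ has a positive finite limit, we determined the optimum only up to a constant factor. iii) Under fast fading the total capacity depends on the number of active flows, so the cost of making requests wait needs a separate analysis.

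## References

[1] Y. Xu, S. Elayoubi, E. Altman, R. El-Azouzi and Y. Yu. Flow level QoE of video streaming in wireless networks. arXiv:1406.1255, 2014.

[2] Y. Xu, Z. Xiao, H. Feng, T. Yang, B. Hu and Y. Zhou. Modeling buffer starvations of video streaming in cellular networks with large-scale measurement of user behavior. *IEEE Trans. Mobile Computing*, 16(8), 2017.

[3] A. ParandehGheibi, M. Médard, A. Ozdaglar and S. Shakkottai. Avoiding interruptions: a QoE reliability function for streaming media applications. *IEEE JSAC*, 29(5), 2011.

[4] R. Combes, H. Sidi and S. Elayoubi. Multipath streaming: fundamental limits and efficient algorithms. arXiv:1602.07112, 2016.

[5] E. Ozfatura, O. Ercetin and H. Inaltekin. Optimal network-assisted multi-user DASH video streaming. arXiv:1703.03214, 2017.

[6] K. Gardner, S. Borst and M. Harchol-Balter. Optimal scheduling for jobs with progressive deadlines. *IEEE Infocom*, 2015.

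[7] Ł. Kruk, J. Lehoczky, K. Ramanan and S. Shreve. Heavy traffic analysis for EDF queues with reneging. *Ann. Appl. Probab.*, 21(2):484–545, 2011.

[8] D. Y. Barrer. Queuing with impatient customers and ordered service. *Operations Research*, 5, 1957.

[9] B. Avi-Itzhak and S. Halfin. Expected response times in a non-symmetric time sharing queue with a limited number of service positions. *ITC 12*, 1988.

[10] F. P. Kelly. *Reversibility and Stochastic Networks*. Wiley, 1979.

[11] W. A. Horn. Some simple scheduling algorithms. *Naval Res. Logist. Quart.*, 21, 1974.

[12] P. A. P. Moran. *The Theory of Storage*. Methuen, 1959.

[13] S. Asmussen. *Applied Probability and Queues*, 2nd ed. Springer, 2003.

[14] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

## Appendix

### A. Proof of Lemma 1

Admission does not depend on the duration of the request, so $P=\bar P$. For $d=0$ the formula is $B(c)$.

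For exponential durations we follow the classical treatment of deterministic patience. Downloads complete at rate $c$ whenever the cell is nonempty. Let $v$ be the time that a new request would have to wait for admission. The state is either a number $n<c$ of active flows or a value $v>0$.

The value $v$ decreases at unit rate, and on reaching zero the state becomes $c-1$. An arrival in state $c-1$, or at a value $v\le d$, adds to $v$ an independent exponential variable of rate $c$. An arrival at $v>d$ is lost.

Let $p_n$ and $f(v)$ be the stationary probabilities and density. Balancing the level crossings gives $p_n=p_0\rho^n$ for $n<c$, and
$$f(v)=\lambda p_{c-1}e^{-cv}+\lambda\int_0^{\min(v,d)}f(y)e^{-c(v-y)}dy.$$
The solution is $f(v)=cp_0\rho^ce^{-cv+\lambda\min(v,d)}$. The failure probability is $P=\int_d^\infty f=p_0\rho^ce^{-\gamma d}$. Normalization yields
$$\frac1P=1+c\,\Phi(d)+e^{\gamma d}\sum_{j=1}^c\rho^{-j}.$$
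The last sum equals $c\Phi(\chi)$, and $\Phi(d)+e^{\gamma d}\Phi(\chi)=\Phi(\chi+d)$. ∎

### B. Proof of Lemma 3

For every fixed real $t$,
$$\log\mathbb Ee^{t\xi_0/\sqrt c}=-\beta t+mt^2+o(1).$$
Thus $\xi_0/\sqrt c$ is asymptotically normal with bounded mean, and each of its exponential moments is bounded for large $c$. In particular, there is a constant $p>0$ with $\mathbb P(\xi_0\ge\sqrt c)\ge p$ and $\mathbb P(\xi_0\le-\sqrt c)\ge p$.

For real $x$, put $r=\lfloor|x|/\sqrt c\rfloor+1$ and $\Gamma(x)=rp^{-r}$. Then $\|\Gamma(\xi_0)\|_2\le C$. We claim that, for every $j\ge0$,
$$\mathbb E[k_0\mid\xi_{-j}=x]\le\Gamma(x)\,\bar k.\tag{15}$$

The idea is to replace one step of size $x$ by $r$ ordinary steps. Start the dam in a stationary state $V$ and run it for $r$ steps, reaching a state $V'$ that is again stationary. With probability at least $p^r$, independently of $V$, all these steps are at least $\sqrt c$. On this event
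$$V'\ge V^x:=\min\big(b,(V+x)^+\big),$$
and the total overflow of the $r$ steps is at least $(V+x-b)^+$.

For $j=0$, the second fact gives $r\bar k\ge p^r\,\mathbb E(V+x-b)^+$, which is (15). For $j\ge1$, let $g(v)$ be the mean overflow at the $j$th step from state $v$. This function is nonnegative and nondecreasing, so the first fact gives
$$\bar k=\mathbb Eg(V')\ge p^r\,\mathbb Eg(V^x)=p^r\,\mathbb E[k_0\mid\xi_{-j}=x].$$
This proves (15).

The overflow $k_0$ depends on the slot $(-j-1,-j]$ only through $\xi_{-j}$, and different slots are independent. By (15) and Cauchy–Schwarz,
$$\mathbb E[k_0Z]\le\bar k\,\mathbb E[Z\,\Gamma(\xi_{-j})]\le C\bar k\|Z\|_2 .$$
The statement for $w_0$ follows by applying the same argument to the dam $b-V_n$, whose steps are $-\xi_n$. ∎

### C. Proof of Lemma 4

Every interval in $[-D,1]$ of length at most $1/4$ lies in one of $O(D)$ fixed intervals of length $1/2$. The number of arrivals in each of these is Poisson with mean at most $c/2$. It exceeds $c$ with probability at most $e^{-c(\log2-1/2)}$.

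For a longer interval, move the endpoints outwards to the grid $\mathbb Z/c$. This lowers $X$ by at most 2. There are $O(c^2D^2)$ resulting intervals, with lengths $u\in[1/4,2D]$. Take $\eta=1/(20D)$ in (10). For large $c$,
$$(\eta-\varepsilon)u\le\frac1{10},\qquad \rho\,\frac{1-e^{-(1-\eta)u}}{1-\eta}\ge\rho(1-e^{-1/4})\ge\frac15 .$$
Thus $\Lambda(\eta,u)\le-c\sqrt\varepsilon/200$. Chernoff's bound and a union bound give
$$\mathbb P(\mathcal S)\le Cc^2D^2e^{-c\sqrt\varepsilon/200}.$$
Since $\beta\ge1$ eventually, we have $D^2\le\sqrt c$ and $c\sqrt\varepsilon\ge c^{3/4}$. Also $\log(1/\mathcal E)=O(c\varepsilon)=o(c\sqrt\varepsilon)$. The claim follows. ∎
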